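# Two-Stage Robust Distributed Inference with Growing Numbers of Predictors and Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study TSRD-τ, the two-stage inference method of Mozafari-Majd and Koivunen. It splits $n$ observations among $s$ nodes of size $b$, selects variables by a vote of τ-Lasso fits, and averages local one-step bootstrap intervals. Its consistency theorem treats a single node and a fixed number $p$ of predictors, and it assumes that selection is consistent. For sub-Gaussian predictors we remove all three restrictions. Let $k$ be the number of relevant variables. When $\log^8b\le s\le e^{cb}$, the bootstrap is consistent and the fused intervals attain the nominal coverage and the full-sample length as soon as $k/b\to0$. Neither this condition nor the exponential order of $s$ can be improved in general. Smaller $s$ costs at most a logarithmic factor. We analyze the selection stage for $k\log(ep/k)\le cb$. Its conjectured consistency holds under an irrepresentable condition and can fail otherwise, and we give conditions for valid inference without it. The errors need no moments, and Tukey's bisquare loss is covered.

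## I. Introduction

Large data sets are often kept on many machines, and they may contain more predictors than one machine has observations. They also tend to contain gross errors. Confidence intervals for such data should be computable locally, resist outliers and exploit sparsity.

The bag of little bootstraps [2] meets the first requirement, and the fast and robust bootstrap [3] meets the second. The two were combined in [4]. Mozafari-Majd and Koivunen [1] added a selection stage, using τ-estimators [5] and the τ-Lasso [6]. They call the whole procedure TSRD-τ and its bootstrap RSOB-τ. Their Theorem 2 shows that RSOB-τ at one node has the correct limit for fixed $p$, provided that selection and estimation are consistent. They leave open growing dimension, local optima and consistency of the vote.

Related theory falls into three groups. The first keeps $p$ fixed. It includes the robust bootstraps of [3], [4], [7] and the later oracle theory of the adaptive τ-Lasso [8].

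The second group lets $p$ grow on one machine. Smucler [9] proves asymptotic normality of S- and MM-estimators essentially for $p^3/n\to0$. The expansions of Portnoy [10], Mammen [11] and Lin et al. [12] for roots of estimating equations reach $p^{3/2}/n\to0$, up to logarithms. Lei, Bickel and El Karoui [13] allow $p$ proportional to $n$ for strongly convex losses and light-tailed errors, a regime where the usual bootstraps fail [14]. Loh [15] studies local stationary points of penalized robust M-estimators.

The third group is distributed. General guarantees for averaging require $s=O(b)$ because of bias [16], and averaging loses efficiency when the dimension is proportional to $b$ [17]. Bootstraps based on gradients allow more nodes [18]. Votes among penalized fits with convex losses are analyzed in [19], [20].

We know of no growing-dimension result for the corrected one-step bootstrap or for the τ-Lasso. Our contributions are these.

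- We obtain finite-sample guarantees for the τ-Lasso vote when $p\gg b$, and show that the selection conjecture of [1] holds under a design condition but not in general (Theorem 1).
- We extend Theorem 2 of [1] to models of size $o(b)$. We also prove coverage of the fused intervals, for up to exponentially many nodes (Theorem 2). This is the main result.
- We prove validity of the complete procedure without assuming selection consistency (Theorem 3).
- We show that the two main growth conditions are sharp (Theorem 4).

Several ideas are borrowed. Leave-one-out approximations come from [21]. Poincaré-type inequalities and unbiasedness under symmetric errors were used for convex M-estimators in [13]. Exact recovery uses the irrepresentable condition [22] and a primal-dual witness [23]. That a nearly deterministic selected set permits naive inference was observed in [24], and random thresholds were used to stabilize outputs in [25].

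Section II gives the model and Section III recalls the procedure. Section IV states the results and Section V concludes. The appendices contain the proofs.

## II. Overview

### A. Data Model

We observe $n=sb$ i.i.d. pairs satisfying
$$y_l=x_l^T\beta_0+v_l,$$
with $x_l\in\mathbb R^p$ independent of $v_l$. The support of $\beta_0$ is $S$, and $k=|S|\ge1$. The observations are divided, independently of their values, into $s$ disjoint subsets of size $b$.

We write $P_b$ for the average over one subset, $\Sigma=\mathbb Exx^T$, and $\|\cdot\|$ for the Euclidean or operator norm.

### B. Assumptions

Fix $\delta\in(0,1)$ and $L>1$. Put $\psi_i=\rho_i'$, $\chi_0(t)=t\psi_0(t)$ and $\chi_1(t)=2\rho_1(t)-t\psi_1(t)$.

- **(A1)** The functions $\rho_0,\rho_1$ are even, nondecreasing on $[0,\infty)$, and equal to 1 outside $(-c_\rho,c_\rho)$. They have Lipschitz second derivatives, $\rho_i(0)=0$ and $\rho_i''(0)>0$. Also $\chi_1\ge0$.
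- **(A2)** The error density $f_0$ is even, nonincreasing in $|v|$, and strictly decreasing in $|v|$ near zero.
- **(A3)** $\Sigma$ is nonsingular, and $\mathbb E\exp\{(x^Tu)^2/(L^2u^T\Sigma u)\}\le2$ for all $u\ne0$.
- **(A4)** The eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $\mathbb P(|x^Tu|\ge1/L)\ge\delta+1/L$ for all unit vectors $u$.

Condition (A2) is the error assumption of [1]. Condition (A4) is a quantitative form of its nondegeneracy assumptions and is needed only for selection. Condition (A3) is stronger than the second moments used there. Unlike [1], we need $\rho_i$ to be eventually constant, but we need no continuous third derivative. The bisquare, whose third derivative jumps, satisfies (A1).

Positive constants $c,C$ depend only on $\rho_0,\rho_1,\delta,f_0,L$ and the confidence level, and may change between lines. All other quantities may vary with $b$.

Let $\sigma_0$ solve $\mathbb E\rho_0(v/\sigma_0)=\delta$, and set
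$$w_0=\frac{\mathbb E\chi_1(v/\sigma_0)}{\mathbb E\chi_0(v/\sigma_0)},\qquad \psi=w_0\psi_0+\psi_1,\qquad V=\sigma_0^2\frac{\mathbb E\psi^2(v/\sigma_0)}{\{\mathbb E\psi'(v/\sigma_0)\}^2}.$$

## III. The Robust Inference Procedure

### A. Stage I: Model Selection

For residuals $r_l=y_l-x_l^T\beta$, the M-scale and the squared τ-scale are
$$\hat\sigma(\beta)=\inf\{\sigma>0:P_b\rho_0(r/\sigma)\le\delta\},\qquad Q(\beta)=\hat\sigma^2P_b\rho_1(r/\hat\sigma),$$
with $Q=0$ if $\hat\sigma=0$. Node $i$ computes a global minimizer $\hat\beta_\lambda^{(i)}$ of $Q(\beta)+\lambda\|\beta\|_1$. One exists because $Q$ is lower semicontinuous. The fusion center selects
$$\hat S=\Big\{j:\ \frac1s\sum_{i=1}^s\mathbf 1(\hat\beta^{(i)}_{\lambda,j}\ne0)\ge K\Big\}.$$

### B. Stage II: Robust Inference

Given a model $T$, each node minimizes $Q$ using only the predictors in $T$. Call the minimizer $\hat\beta_b$ and its M-scale $\hat\sigma_b$. With $t_l=r_l/\sigma$, put
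$$w=\frac{P_b\chi_1(t)}{P_b\chi_0(t)},\qquad W_l=\frac{w\psi_0(t_l)+\psi_1(t_l)}{\sigma t_l}.$$
The pair $(\hat\beta_b,\hat\sigma_b)$ is a fixed point of
$$\mathbf f(\beta,\sigma)=\Big((P_b[Wx_Tx_T^T])^{-1}P_b[Wyx_T],\ \frac\sigma\delta P_b\rho_0(t)\Big).$$

Draw multinomial counts $\omega_1,\dots,\omega_b$ with $n$ trials and equal probabilities, and let $P_n^\star g=n^{-1}\sum_l\omega_lg_l$. Define $\mathbf f^\star$ by replacing $P_b$ with $P_n^\star$, including in $w$. The RSOB-τ replicate is
$$(\hat\beta^{R\star},\hat\sigma^{R\star})=(\hat\beta_b,\hat\sigma_b)+[I-\nabla\mathbf f]^{-1}(\mathbf f^\star-\mathbf f),\tag{1}$$
with the maps evaluated at $(\hat\beta_b,\hat\sigma_b)$.

For a contrast $a$, each node reports the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $a^T\hat\beta^{R\star}$. Their averages over the nodes are the endpoints of the fused interval $\mathrm{CI}(a)$. We write $\bar\beta$ for the average of the local estimates and $\hat\beta_n$ for the τ-estimate on $T$ from all the data. Ties and undefined values are resolved measurably, and in Stage II regression equivariantly.

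## IV. Consistency Properties

### A. Properties of the τ-Lasso Vote

**Theorem 1**: *Assume (A1)–(A4). There are constants $C_*,c_*$ such that the following hold for $K\in[1/4,3/4]$ whenever*
$$C_*\sqrt{\frac{\log(ep/k)}b}\le\lambda\le\frac{c_*}{\sqrt k},\qquad \min_{j\in S}|\beta_{0j}|\ge C_*\lambda\sqrt k.\tag{2}$$

*(a) With probability at least $1-e^{-cnk\lambda^2}$, $S\subseteq\hat S$ and $|\hat S|\le Ck$.*

*(b) Suppose also that $\lambda\ge C_*\sqrt{\log(ep)/b}$ and that $\mathbb E[x_{S^c}\mid x_S]$ is linear in $x_S$, as for centered Gaussian predictors. Put $\iota=\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_{0,S})\|_\infty$. If $\iota\le1-1/L$, then $\mathbb P(\hat S=S)\ge1-e^{-cn\lambda^2}$. If $p=k+1$ and $\iota\ge1+1/L$, then $\mathbb P(\hat S=S)\le e^{-cn\lambda^2}$.*

*(c) There are deterministic sets $S_K\supseteq S$ with $|S_K|\le Ck$ and*
$$\int_{1/4}^{3/4}\mathbb P(\hat S\ne S_K)\,dK\le Ck/\sqrt s.$$

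***Proof***: See Appendix C.

No upper bound on $\|\beta_0\|$ is required, and the minimization is not restricted to a neighborhood of $\beta_0$.

### B. Asymptotic Properties of RSOB-τ

Here $\beta_0$ is identified with its restriction to $T$, and $\Phi$ is the standard normal distribution function.

**Theorem 2**: *Assume (A1)–(A3). Let $T\supseteq S$ be deterministic, $q=|T|$, and $a^T\Sigma_{TT}^{-1}a=1$. There is $c>0$ such that, if*
$$\frac qb\to0,\qquad \frac{q\log^8b}{n}\to0,\qquad \log s\le cb,\tag{3}$$
*then the following hold.*

*(a) At any given node,*
$$\sup_t\Big|\mathbb P^\star\big(\sqrt n\,a^T(\hat\beta^{R\star}-\hat\beta_b)\le t\big)-\Phi(t/\sqrt V)\Big|\xrightarrow{P}0,$$
*where $\mathbb P^\star$ is conditional on the data.*

*(b) Each of $\sqrt b\,a^T(\hat\beta_b-\beta_0)$, $\sqrt n\,a^T(\hat\beta_n-\beta_0)$ and $\sqrt n\,a^T(\bar\beta-\beta_0)$ converges weakly to $\mathcal N(0,V)$. Moreover, $\sqrt n\,a^T(\bar\beta-\hat\beta_n)\xrightarrow{P}0$.*

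*(c) The endpoints of $\mathrm{CI}(a)$ are*
$$a^T\hat\beta_n\pm\Phi^{-1}(1-\alpha/2)\sqrt{V/n}+o_P(n^{-1/2}),$$
*and its coverage tends to $1-\alpha$.*

*(d) With probability tending to one, at every node $\hat\beta_b$ is the only stationary point of $Q$ with $\|\Sigma_{TT}^{1/2}(\beta-\beta_0)\|\le c$.*

***Proof***: See Appendix D.

The theorem holds along arbitrary sequences, so it is uniform in $T$, $a$ and $\beta_0$. If $b$ is any power of $n$ with exponent in $(0,1)$, which includes the range in [1], then (3) reduces to $q=o(b)$. For $s=1$, the theorem validates the ordinary fast and robust τ-bootstrap for $q=o(n/\log^8n)$. Part (d) extends the conclusions to local optima in a neighborhood of fixed radius.

### C. Asymptotic Properties of TSRD-τ

Let $\mathrm{CI}_j$ be the fused interval for coordinate $j$ when Stage II uses $T=\hat S$.

**Theorem 3**: *Assume (A1)–(A4), (2), and (3) with $q=k$. Let $K\in[1/4,3/4]$, and suppose that one of the following holds.*

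1. *The conditions of Theorem 1(b) hold with $\iota\le1-1/L$, and $n\lambda^2\to\infty$.*
2. *$K$ is drawn uniformly from $[1/4,3/4]$, independently of the data, and $k^2/s\to0$.*
3. *$s\to\infty$, only $\lceil\sqrt s\rceil$ nodes vote, and Stage II is run on the remaining data.*

*Then $\mathbb P(S\subseteq\hat S)\to1$ and*
$$\max_{j\le p}\big|\mathbb P(j\in\hat S,\ \beta_{0j}\in\mathrm{CI}_j)-(1-\alpha)\mathbb P(j\in\hat S)\big|\to0.$$
*In case 1, all conclusions of Theorem 2 for the true model hold with $\hat S$ in its place.*

***Proof***: See Appendix E.

Case 1 is the procedure of [1] with a deterministic $\lambda$. Cases 2 and 3 change it slightly and need no irrepresentable condition. Case 3 is sample splitting [26] with a vanishing fraction of the data held out.

### D. Sharpness of the Growth Conditions

**Theorem 4**: *Assume (A1).*

*(a) Let $x\sim\mathcal N(0,I_q)$, $v\sim\mathcal N(0,1)$, $T=\{1,\dots,q\}$, $s\to\infty$ and $q/b\to\kappa\in(0,1)$. If $V(1-\kappa)<1$, then Theorem 2(b) and the expansion in Theorem 2(c) fail. For every $\kappa$, some pair of bisquare functions satisfies this inequality.*

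*(b) For every sequence $s=s_b$ with $(\log s)/b\to\infty$, there is a density satisfying (A2) for which $\bar\beta$ is inconsistent in the location model $x\equiv1$.*

***Proof***: See Appendix F.

With the usual tuning to 95% efficiency, part (a) applies whenever $\kappa>0.05$.

## V. Conclusion

The corrected one-step τ-bootstrap remains valid for models of size $o(b)$ once there are at least $\log^8b$ nodes. Its fused intervals then match those from the pooled sample, for up to exponentially many nodes. With the analysis of the vote, this gives guarantees for TSRD-τ when $p\gg b$.

We do not claim that the factor $\log^8b$ is necessary. Data-driven choice of $\lambda$, heavy-tailed predictors, asymmetric contamination and the MM version of the procedure are not treated here.

## Appendix A: Local Properties of the τ-Scale

We use standard net bounds, Bernstein inequalities and VC inequalities from [27], [28]. By rescaling $y$, take $\sigma_0=1$.

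For a set $T$ of size $q$, put $z_l=\Sigma_{TT}^{-1/2}x_{l,T}$, and let $Z$ have rows $z_l^T$. We regard $\hat\sigma$, $Q$ and $\hat w$ (the weight $w$ at $\hat\sigma$) as functions of $\theta$ through the residuals $v_l-z_l^T\theta$. If $T\supseteq S$, this is the parametrization $\theta=\Sigma_{TT}^{1/2}(\beta-\beta_0)$.

By (A2), $f_0$ is a mixture of uniform densities on $[-\Upsilon,\Upsilon]$, where the law of $\Upsilon$ charges every interval $(0,\epsilon)$. Hence
$$\mathbb E\psi_i'(v/\sigma)=\mathbb E[\sigma\psi_i(\Upsilon/\sigma)/\Upsilon]>0.$$
The numbers $\gamma=\mathbb E\psi'(v)$, $\gamma_1=\mathbb E[\psi(v)/v]$ and $\mu=\mathbb E\chi_0(v)$ are all positive.

**Lemma 1**: *Let $\epsilon\le c$. Suppose that, at $\theta$ and at $0$,*
$$\big|(P_b-\mathbb E)\,g((v-z^T\theta)/\sigma)\big|\le\epsilon\tag{4}$$
*for all $g\in\{\rho_0,\rho_1,\chi_0,\chi_1\}$ and $\sigma\in[1/2,2]$. Then $Q(0)\le C$ and*
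$$Q(\theta)-Q(0)\ge c\min(1,\|\theta\|^2)-C\epsilon.\tag{5}$$
*If $\|\theta\|\le c$, then $\hat\sigma$, $\hat w$ and $P_b\chi_0(t)$ are within $C(\epsilon+\|\theta\|)$ of $1$, $w_0$ and $\mu$, and*
$$\nabla Q(\theta)=-\hat\sigma P_b[(\hat w\psi_0(t)+\psi_1(t))z].\tag{6}$$

***Proof***: The even function $R_i(u)=\mathbb E\rho_i((v-u)/\sigma)$ satisfies
$$R_i'(u)=\mathbb E\frac{\rho_i((\Upsilon+u)/\sigma)-\rho_i((\Upsilon-u)/\sigma)}{2\Upsilon}\ge0\qquad(u\ge0).$$
Uniformly in $\sigma\in[1/2,2]$, $R_i''$ is Lipschitz and $R_i''(0)\ge c$. Thus $R_i(u)-R_i(0)\ge c\min(1,u^2)$. By (A3) and the Paley–Zygmund inequality,
$$\mathbb ER_i(z^T\theta)-R_i(0)\ge c\min(1,\|\theta\|^2).\tag{7}$$

The derivative of $\mathbb E\rho_0(v/\sigma)$ in $\sigma$ is at most $-c$ on $[1/2,2]$. Together with (4) and the Lipschitz property of the four functions, this gives the three approximations for small $\theta$. It also gives $Q(0)\le\mathbb E\rho_1(v)+C\epsilon$. Implicit differentiation of the scale equation gives (6).

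For arbitrary $\theta$, (4) and (7) give $\hat\sigma\ge1-C\epsilon$. Since $\chi_1\ge0$, the function $\sigma^2\rho_1(r/\sigma)$ is nondecreasing in $\sigma$. Evaluating it at $1-C\epsilon$ and using (4) and (7) proves (5). ∎

Now treat $\sigma$ and $w$ as free parameters. Put $\eta=(\theta,\sigma-1,w-w_0)$ and define $U_l$ by $U_l\eta=(z_l^T\theta,\sigma-1,w-w_0)$. Let
$$h_l(\eta)=\big(w\psi_0(t_l)+\psi_1(t_l),\ \rho_0(t_l)-\delta,\ \chi_1(t_l)-w\chi_0(t_l)\big)^T,$$
and let $-D_l$ be its derivative with respect to $U_l\eta$. Set
$$M=P_b[U^Th],\qquad J=-\nabla M=P_b[U^TDU],\qquad A=P_b[Wzz^T].$$
Subscripts $\theta,\sigma,w$ denote the blocks of a vector.

We call $h_l,D_l,W_l$ the *coefficient functions*. For $\|\eta\|\le1/2$ they are bounded and Lipschitz in $(v_l,U_l\eta)$. For $W_l$, this follows from $\psi_i(t)/t=\int_0^1\psi_i'(ut)\,du$. On $\{|t_l|\ge c_\rho\}$ they do not depend on $t_l$, nor on its sign.

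By symmetry, $\mathbb EM(0)=0$. Also $J_0=\mathbb EJ(0)$ is block diagonal. Its blocks are $\gamma I_q$ and a triangular $2\times2$ matrix with diagonal $(\mu,\mu)$. Thus $\|J_0^{-1}\|\le C$.

Fix a small constant $\epsilon_0$. Let $G$ be the event that $\|Z\|\le2\sqrt b$, that (4) holds for all $\theta$ and all $\sigma>0$, and that
$$\sup_{\|\eta\|\le r_0}\big(\|J(\eta)-J_0\|+\|A(\eta)-\gamma_1I\|\big)\le\epsilon_0.\tag{8}$$
The bound on $Z$ gives, for all $\eta$ and all $g_l\in\mathbb R^3$,
$$P_b\|U\eta\|^2\le4\|\eta\|^2,\qquad \|P_b[U^Tg]\|^2\le4P_b\|g\|^2.\tag{9}$$

**Lemma 2**: *There are constants $r_0,r_1\in(0,1/2]$ with the following property. For each sufficiently small $\epsilon$ there are $c_\epsilon,C_\epsilon>0$ such that $\mathbb P(G^c)\le C_\epsilon e^{-c_\epsilon b}$ if $q\le c_\epsilon b$. On $G$,*
$$\|\eta-\eta'\|\le C\|M(\eta)-M(\eta')\|\quad\text{for }\|\eta\|,\|\eta'\|\le r_0,\tag{10}$$
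*and $cI\preceq\nabla^2Q\preceq CI$ on $\{\|\theta\|\le r_1\}$. Moreover, $Q$ has a unique global minimizer $\hat\theta$, which is its only stationary point in this ball. The corresponding $\hat\eta$ satisfies $M(\hat\eta)=0$ and $\|\hat\eta\|\le r_0/2$.*

***Proof***: A net argument and Bernstein's inequality give the bound on $Z$ and the bound in (8) at $\eta=0$, with $\epsilon_0/2$ in place of $\epsilon_0$.

For (4), write $g(r/\sigma)=\int_0^{c_\rho}g'(u)\mathbf 1(|r|>\sigma u)\,du$. The sets $\{|v-z^T\theta|>u\}$ are unions of two half-spaces and have VC dimension at most $Cq$. Their uniform deviation exceeds $C\sqrt{q/b}+t$ with probability at most $e^{-2bt^2}$.

For any $\Lambda$ and $\|\eta\|\le r_0$, the changes of $J$ and $A$ from $0$ to $\eta$ are at most $C$ times
$$\sup_{\|u\|=1}P_b[\min(1,\|U\eta\|)\|Uu\|^2]\le4\Lambda^2r_0+2\sup_{\|u\|=1}P_b(\|Uu\|-\Lambda)_+^2.$$
The square root of the last average is 2-Lipschitz in $u$, by (9). For fixed $u$, its summands are sub-exponential, and their mean tends to zero uniformly as $\Lambda\to\infty$. Bernstein's inequality on a net of small constant mesh therefore makes the supremum as small as needed, with probability $1-Ce^{-cb}$. Choosing $\Lambda$ and then $r_0$ proves (8). Integrating $J$ along a segment gives (10).

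For small $r_1$ and $\epsilon$, Lemma 1 puts the $\eta$ corresponding to any $\|\theta\|\le r_1$ in the ball of radius $r_0/2$. Differentiating $M_\sigma=M_w=0$ and using (8) gives $\|\nabla\hat\sigma\|+\|\nabla\hat w\|\le C\epsilon_0$. Differentiating (6) then gives $\|\nabla^2Q-\hat\sigma\gamma I\|\le C\epsilon_0$. Finally, for small $\epsilon$, (5) gives $Q(\theta)>Q(0)$ whenever $\|\theta\|\ge r_1/2$. ∎

Changing the signs of all errors preserves $G$, $\hat\sigma$ and $\hat w$, and reverses $\hat\theta$.

## Appendix B: Form of the Corrected Replicates

The procedure is equivariant under whitening, after which $a$ is a unit vector. Work on $G$ and evaluate all functions at $\hat\eta$. Put
$$\bar a=(a,0,0),\qquad u=J^{-T}\bar a,\qquad e_l=\omega_l/s-1,$$
$$M^\star=P_b[eU^Th],\qquad A_e=P_b[eWzz^T].$$
Note that $P_b[eg]=(P_n^\star-P_b)g$.

The difference between $\mathbf f$ and the identity is $(A^{-1}M_\theta,\sigma M_\sigma/\delta)$, with $w$ eliminated through $M_w=0$. At the root, therefore,
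$$I-\nabla\mathbf f=\operatorname{diag}(A^{-1},\hat\sigma/\delta)\,\tilde J,$$
where $\tilde J$ is the Schur complement that eliminates $w$ from $J$. Since $\tilde J^{-1}$ is the leading block of $J^{-1}$, equation (1) gives
$$Y^\star:=\sqrt n\,a^T(\hat\theta^{R\star}-\hat\theta)=\sqrt n\,(u_\theta^TAd^\star+u_\sigma M_\sigma^\star).\tag{11}$$
Here $d^\star$ is the uncorrected step,
$$d^\star=(A+A_e+\kappa^\star A_0^\star)^{-1}(M_\theta^\star+\kappa^\star m^\star),\tag{12}$$
where
$$\kappa^\star=\frac{M_w^\star}{P_n^\star\chi_0(t)},\qquad A_0^\star=P_n^\star\Big[\frac{\psi_0(t)}{\hat\sigma t}zz^T\Big],\qquad m^\star=P_n^\star[\psi_0(t)z].$$
The scalar $\kappa^\star$ is the change in $w$ under resampling.

## Appendix C: Proof of Theorem 1

### 1) Localization at one node

Write $Q$ as a function of $\beta-\beta_0$, and let $\Delta=\hat\beta_\lambda-\beta_0$. By (A4), whitening changes norms only by constant factors. Put $m=\lceil\Gamma/\lambda^2\rceil\ge k$. We choose $\epsilon$ small and $\Gamma$ large, then $c_*\le1$ small, and finally $C_*$ large.

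There are at most $\exp\{2m\log(ep/k)\}\le\exp(4\Gamma b/C_*^2)$ sets of size at most $2m$. By Lemma 2, $G$ holds for all of them with probability $1-Ce^{-cb}$. Work on this event.

Sort the coordinates of $\Delta$ by magnitude and divide them into blocks of size $m$. The norms of the blocks after the first sum to at most $\|\Delta\|_1/\sqrt m$. Apply (4) to the first block and the Lipschitz property to the others. For the four functions $g$ and all $\sigma>0$, this gives
$$\big|(P_b-\mathbb E)g((v-x^T\Delta)/\sigma)\big|\le\epsilon+\frac{C\lambda\|\Delta\|_1}{\sigma\sqrt\Gamma},\tag{13}$$
where the expectation holds $\Delta$ fixed. Comparing the objective with its value at $\beta_0$ gives
$$Q(\Delta)+\lambda\|\Delta\|_1\le Q(0)+2\lambda\sqrt k\|\Delta\|\le C+2c_*\|\Delta\|.\tag{14}$$

Suppose $\|\Delta\|\ge R$ for a large constant $R$, and take $\sigma=\|\Delta\|/(2Lc_\rho)$. By (A4), $\mathbb E\rho_i((v-x^T\Delta)/\sigma)\ge\delta+1/(2L)$ for $i=0,1$. By (13) and (14), both empirical means exceed $\delta$. Thus $\hat\sigma\ge\sigma$ and $Q(\Delta)\ge\delta\sigma^2$. This contradicts (14) for an $R$ that does not depend on $\epsilon$ or $\Gamma$.

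Hence $\|\Delta\|\le R$, and Lemma 1 applies in dimension $p$ with $\epsilon'=\epsilon+C/\sqrt\Gamma$. By (5) and (14),
$$c\min(1,\|\Delta\|^2)\le C\epsilon'+2c_*R.$$
So $\|\Delta\|$ is below any prescribed constant. By (6), $\nabla Q(\Delta)=-P_b[\phi x]$ with $|\phi_l|\le C$.

On the support of $\hat\beta_\lambda$, optimality requires $|\nabla_jQ|=\lambda$. If this support contained $m$ indices, (9) would give $\lambda\sqrt m\le C$, which is false for large $\Gamma$. Therefore $T=S\cup\operatorname{supp}\hat\beta_\lambda$ has at most $2m$ elements, and $\Delta$ lies in the ball where Lemma 2 bounds the Hessian on $T$.

### 2) Error and sparsity

Let $g_0=\nabla Q(0)$. Given the $|v_l|$, the scale and weight at zero are fixed and the signs of the errors are independent. When this scale and weight are bounded, each $u^Tg_0$ is therefore centered and sub-Gaussian with variance proxy $C\|u\|^2/b$. A union bound over nets shows that, outside probability $e^{-cbk\lambda^2}$, any $k$ coordinates of $g_0$ have norm at most $\lambda\sqrt k/2$. In particular, at most $k$ coordinates exceed $\lambda/2$ in magnitude.

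Strong convexity and optimality now give
$$\begin{aligned}c\|\Delta\|^2&\le\Delta^T(\nabla Q(\Delta)-g_0)\\&\le\lambda\|\Delta_S\|_1-\lambda\|\Delta_{S^c}\|_1+\tfrac\lambda2\big(\sqrt k\|\Delta\|+\|\Delta\|_1\big)\le2\lambda\sqrt k\|\Delta\|.\end{aligned}$$
Thus $\|\Delta\|\le C\lambda\sqrt k$, and by (2) the signs on $S$ are correct.

The upper Hessian bound gives $\|(\nabla Q(\Delta)-g_0)_T\|\le C\lambda\sqrt k$. At all but $k$ of the selected indices, this vector has magnitude at least $\lambda/2$. So at most $Ck$ variables are selected.

Call a node *good* if its support contains $S$ and has at most $Ck$ elements. Since $k\lambda^2\le1$ and $bk\lambda^2\ge C_*^2$, a node fails to be good with probability $\varpi\le e^{-cbk\lambda^2}\le1/16$.

### 3) Part (a)

At least $s/8$ nodes fail with probability at most $2^s\varpi^{s/8}\le e^{-cnk\lambda^2}$. Otherwise every variable in $S$ is selected, and each selected variable has at least $s/8$ votes from good nodes. Good nodes cast at most $Cks$ votes, so $|\hat S|\le8Ck$.

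### 4) Part (b)

Let $\beta^\circ$ minimize the penalized objective over vectors supported on $S$. The preceding bounds apply to it on the same event, so its gradient on $S$ is $-\lambda\operatorname{sign}(\beta_{0,S})$. For $j\notin S$, put $\tilde x_j=x_j-\Sigma_{jS}\Sigma_{SS}^{-1}x_S$. Coordinate $j$ of the gradient at $\beta^\circ$ is
$$-\lambda\Sigma_{jS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_{0,S})-P_b[\phi^\circ\tilde x_j].\tag{15}$$

The scores $\phi_l^\circ$ depend only on the errors and the predictors in $S$. Clip them at $\pm C$, which changes nothing on our event. Given those variables, the $\tilde x_{lj}$ are independent and centered. Conditional symmetrization yields
$$\mathbb E\exp\Big(t\sum_l\phi_l^\circ\tilde x_{lj}\Big)\le\{\mathbb E\cosh(2Ct\tilde x_j)\}^b\le e^{C'bt^2}.$$
So the last term in (15) is at most $\lambda/(2L)$ in magnitude for all $j$, outside probability $2pe^{-cb\lambda^2}$.

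If $\iota\le1-1/L$, then $\beta^\circ$ satisfies the optimality conditions on $T$. Strict convexity on the ball containing both points gives $\hat\beta_\lambda=\beta^\circ$. If $p=k+1$ and $\iota\ge1+1/L$, then $\beta^\circ$ violates these conditions, and the node selects all $p$ variables.

In both cases the local failure probability is at most $e^{-cb\lambda^2}$. The voting bound in part (a) proves the claims.

### 5) Part (c)

Let $\pi_j$ be the probability that a node selects $j$, and $\pi_j'$ the probability that it selects $j$ and is good. Then $\pi_j\le\pi_j'+1/16$ and $\sum_j\pi_j'\le Ck$.

Set $S_K=\{j:\pi_j\ge K\}$. This set contains $S$. It is contained in $\{j:\pi_j'\ge1/16\}$, which has at most $16Ck$ elements. For each index in the latter set, with vote fraction $\hat\pi_j$,
$$\int\mathbb P\big(\mathbf 1(\hat\pi_j\ge K)\ne\mathbf 1(\pi_j\ge K)\big)\,dK\le\mathbb E|\hat\pi_j-\pi_j|\le s^{-1/2}.$$
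If fewer than $s/8$ nodes fail, any other index needs $s/8$ good votes to be selected. By Chebyshev's inequality this has probability at most $256\pi_j'/s$. Summing these bounds and adding $e^{-cnk\lambda^2}\le e^{-s}$ proves (c). ∎

## Appendix D: Proof of Theorem 2

Fix $\epsilon$ in Lemma 2 and take $c\le c_\epsilon/2$ in (3). Then $G$ holds at all nodes with probability tending to one, which proves (d). Put
$$\xi_l=\psi(v_l)\,a^Tz_l/\gamma,\qquad u_0=\bar a/\gamma=J_0^{-T}\bar a,\qquad \varepsilon_b=\frac qb\log\frac{eb}q.$$
The $\xi_l$ have mean zero, variance $V$ and bounded fourth moments.

Let $G_l$ and $\eta_{(l)}$ be the event and estimate of Lemma 2 after deleting observation $l$. Define $M_{(l)}$ and $J_{(l)}$ by omitting term $l$ while keeping the divisor $b$. Evaluate $J_{(l)}$ at $\eta_{(l)}$, and set $u_{(l)}=J_{(l)}^{-T}\bar a$. These objects are independent of observation $l$, and (9) and (10) hold for the deleted sample.

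### 1) Linearization of the estimator

**Lemma 3**: *Let $q\le cb$, and put*
$$\Xi=P_b[(a^Tz)^2\min(1,\|U\hat\eta\|^2)],\qquad F=(a^T\hat\theta-P_b\xi)\mathbf 1_G.$$
*Then*
$$\mathbb E[(\|\hat\eta\|^2+\Xi+\|u-u_0\|^2)\mathbf 1_G]\le C\varepsilon_b,\tag{16}$$
$$\mathbb EF=0,\qquad \mathbb EF^2\le C\varepsilon_b/b.\tag{17}$$

***Proof***: By (10), $\mathbb E[\|\hat\eta\|^2\mathbf 1_G]\le C\mathbb E\|M(0)\|^2\le Cq/b$. By (9),
$$\Xi\le4t\|\hat\eta\|^2+P_b[(a^Tz)^2\mathbf 1((a^Tz)^2>t)].$$
Taking $t=C\log(eb/q)$ bounds $\mathbb E[\Xi\mathbf 1_G]$. Again by (9),
$$\|u-u_0\|\le C\|(J(0)-J_0)^Tu_0\|+C\Xi^{1/2}.$$
The first term is the norm of a centered i.i.d. average and has second moment at most $Cq/b$. This proves (16).

The variable $F$ is bounded and odd in the errors, so it has mean zero. Define
$$F_l=\Big(\bar a^T\eta_{(l)}-\frac1b\sum_{j\ne l}\xi_j\Big)\mathbf 1_{G_l}.$$
It is bounded and does not depend on observation $l$. The Efron–Stein inequality [28] therefore gives $\mathbb EF^2\le\sum_l\mathbb E(F-F_l)^2$. The complements of the events $G\cap G_l$ contribute at most $Cbe^{-cb}$ in total.

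On $G\cap G_l$, put $d_l=J_{(l)}^{-1}U_l^Th_l(\hat\eta)/b$. Then $M_{(l)}(\hat\eta)=-J_{(l)}d_l$. Also $\|d_l\|\le C/\sqrt b$, so $\|\eta_{(l)}+d_l\|\le r_0$. Taylor expansion of each $h_j$ about $\eta_{(l)}$, followed by (9) and (10), gives
$$\|\hat\eta-\eta_{(l)}-d_l\|^2\le\frac Cb\sum_{j\ne l}\|U_jd_l\|^4\le\frac C{b^5}\sum_{j\ne l}\|U_jJ_{(l)}^{-1}U_l^T\|^4.$$
Integrate the last expression over $z_l$, keeping only the indicator of $G_l$. Each summand contributes at most $C\|U_j\|^4$, whose mean is at most $Cq^2$. Hence
$$\mathbb E[\|\hat\eta-\eta_{(l)}-d_l\|^2\mathbf 1_{G\cap G_l}]\le Cq^2/b^4.$$

Since $\xi_l=(U_lu_0)^Th_l(0)$,
$$|b\,\bar a^Td_l-\xi_l|\le C\|U_l(u_{(l)}-u_0)\|+C|a^Tz_l|\min(1,\|U_l\hat\eta\|).$$
Both terms have second moment at most $C\varepsilon_b$ on $G\cap G_l$. For the first, use independence and (16) for the deleted sample. For the second, use exchangeability and (16). Summing over $l$ gives
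$$\mathbb EF^2\le C(q^2/b^3+\varepsilon_b/b+be^{-cb})\le C\varepsilon_b/b.\qquad\blacksquare$$

The remainders $F^{(i)}$ at the nodes are independent and centered. Therefore
$$\mathbb E\Big(\frac{\sqrt n}s\sum_iF^{(i)}\Big)^2\le C\varepsilon_b\to0.$$
Thus $\sqrt n$ times the average of the local $a^T\hat\theta$ equals $n^{-1/2}\sum_{l=1}^n\xi_l+o_P(1)$. Lemma 3 with $n$ in place of $b$ gives the same expansion for the pooled estimator. Lyapunov's central limit theorem, applied to these expansions and to the one at a single node, proves (b).

### 2) Coordinatewise bounds

Put $\ell=\log b$, $\nu=\sqrt{q/n}$, $\zeta=(q+\ell)/b$ and
$$\vartheta=(A+A_e)^{-1}M_\theta^\star.$$
Let $H$ be the part of $G$ on which the following bounds hold:
$$\max_l\|U_l\|^2\le C\zeta b,\qquad \|e\|_\infty\le C\ell/\sqrt s,\tag{18}$$
$$\|P_b[eg]\|\le C\ell\nu\quad\text{for }g=U^Th,\ \chi_0(t),\ \psi_0(t)z,\ \frac{\psi_i(t)}tzz^T\ (i=0,1),\tag{19}$$
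$$\max_l(\|U_l\hat\eta\|+\|U_lu\|)\le C\sqrt\ell,\qquad \max_l|z_l^T\vartheta|\le C\ell^{3/2}\nu.\tag{20}$$
By (3), $\ell^4\nu\to0$. So (8) and (19) give $\|A_e\|+\|\vartheta\|\le C\ell\nu$, and they bound the inverses in $\vartheta$ and in (12).

**Lemma 4**: *Under (3), $\mathbb P(H^c)\le Cb^{-3}$ for large $b$.*

***Proof***: Sub-Gaussian and binomial tail bounds give (18).

Given data in $G$ that satisfy the first bound in (18), each expression in (19) is an average of $n$ centered i.i.d. matrices. Their norms and variance parameters are at most $C(q+\ell)$. With probability $1-b^{-3}$, the matrix Bernstein inequality bounds the average by
$$C\sqrt{(q+\ell)\ell/n}+C(q+\ell)\ell/n\le C\ell\nu.$$

For (20), assume $G$, all $G_l$, (18) and (19). By (10), $\|\hat\eta-\eta_{(l)}\|\le C\sqrt{\zeta/b}$. Replacing $\hat\eta$ by $\eta_{(l)}$ therefore changes the coefficient functions by at most $C\sqrt{\zeta/b}$ in root mean square, and by at most $C\zeta$ at each index.

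Define $\vartheta_{(l)}$ by omitting term $l$ and using $\eta_{(l)}$, with the same $e_j$. Set all deleted vectors to zero off $G_l$ or where undefined. The deletion changes $A+A_e$ by at most $C\zeta(1+\|e\|_\infty)$. This tends to zero, because $\zeta\to0$ and $\zeta\|e\|_\infty\le C\ell^{3/2}\nu$. Subtracting the linear systems and using (9) gives
$$\|u-u_{(l)}\|\le C\sqrt{\zeta/b}\,\max_j\|U_ju\|,$$
$$\|\vartheta-\vartheta_{(l)}\|\le C\sqrt{\zeta/b}\,\Big\{\|e\|_\infty+(1+\|e\|_\infty)\max_j|z_j^T\vartheta|\Big\}.$$

Let $\varphi$ be $\hat\eta$, $u$ or $(\vartheta,0,0)$. Its deleted version is independent of $z_l$. Hence $\|U_l\varphi_{(l)}\|\le C\sqrt\ell\|\varphi_{(l)}\|$ for all $l$, outside probability $Cb^{-3}$. It follows that
$$\|U_l\varphi\|\le C\sqrt\ell\,\|\varphi\|+C\sqrt{\zeta b}\,\|\varphi-\varphi_{(l)}\|.$$
Insert the preceding bounds and maximize over $l$. The maxima on the right have coefficients tending to zero and can be moved to the left. This proves (20). ∎

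### 3) The quadratic bootstrap term

The main nonlinear part of the replicate is $N=u_\theta^TA_e\vartheta$. Norm bounds give only $|N|\le C\ell^2q/n$, which would restrict $q$ to about $\sqrt n$. We use instead that $N$ is odd and Lipschitz in the errors that are not too large.

**Lemma 5**: *Under (3), $n\,\mathbb E[N^2\mathbf 1_H]\le C\ell^8\nu^2$ for large $b$.*

***Proof***: Choose $\Lambda=C\sqrt\ell$ so that $\max_l|z_l^T\hat\theta|+2c_\rho\le\Lambda$ on $H$. Condition on $Z$, $\omega$ and the set $\mathcal I=\{l:|v_l|\le\Lambda\}$.

Take two error vectors $v,v'$ that have this set $\mathcal I$ and for which $H$ holds. Use primes for quantities computed from $v'$, and put $\Delta=\|v_{\mathcal I}-v'_{\mathcal I}\|/\sqrt b$. For $l\notin\mathcal I$, we have $|t_l|\ge c_\rho$ for either error vector and either estimate. So these observations contribute nothing to $M(\hat\eta';v)-M(\hat\eta';v')$. By (9) and (10), $\|\hat\eta-\hat\eta'\|\le C\Delta$.

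The fitted coefficient functions therefore differ by at most $C\Delta$ in root mean square. Subtract the linear systems again, and use (9), (18), (20) and $\nu\le s^{-1/2}$. This gives
$$\|u-u'\|\le C\sqrt\ell\,\Delta,\qquad \|(A_e-A_e')u_\theta'\|\le C\ell^{3/2}\Delta/\sqrt s,$$
$$\|\vartheta-\vartheta'\|\le C\{\|e\|_\infty+(1+\|e\|_\infty)\ell^{3/2}\nu\}\Delta\le C\ell^{5/2}\Delta/\sqrt s.$$
Now
$$N-N'=(u_\theta-u_\theta')^TA_e\vartheta+u_\theta'^T(A_e-A_e')\vartheta+u_\theta'^TA_e'(\vartheta-\vartheta'),$$
and hence
$$|N-N'|\le C\ell^{7/2}\nu\,n^{-1/2}\|v_{\mathcal I}-v'_{\mathcal I}\|.\tag{21}$$

Changing the signs of all errors preserves $H$, $u_\theta$ and $A_e$, and reverses $\vartheta$. Thus on $H$, $N$ is an odd Lipschitz function of $v_{\mathcal I}$ alone, defined on a symmetric set. Extend it to $\mathbb R^{\mathcal I}$ with the same Lipschitz constant by McShane's theorem, and take the odd part $\tilde N$. Then $\tilde N=N$ on $H$, and $\tilde N$ has conditional mean zero.

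The coordinates of $v_{\mathcal I}$ are conditionally independent. Their density $\tilde f$ is even, nonincreasing in $|t|$ and supported on $[-\Lambda,\Lambda]$. For Lipschitz $g$, the Cauchy–Schwarz inequality and Fubini's theorem give
$$\operatorname{Var}g(v)\le\mathbb E(g(v)-g(0))^2\le\int_{-\Lambda}^{\Lambda}g'(t)^2\int_{|t|}^\Lambda r\tilde f(r)\,dr\,dt\le\Lambda^2\,\mathbb Eg'(v)^2.$$
By tensorization, the conditional variance of $\tilde N$ is at most $\Lambda^2$ times its squared Lipschitz constant. With (21), this proves the lemma. ∎

### 4) Part (a)

By (12),
$$d^\star-\vartheta=\kappa^\star(A+A_e+\kappa^\star A_0^\star)^{-1}(m^\star-A_0^\star\vartheta).$$
Since $A\vartheta=M_\theta^\star-A_e\vartheta$, equation (11) becomes, on $H$,
$$Y^\star/\sqrt n=P_b[e\hat\xi]-N+R^\star,\qquad |R^\star|\le C|M_w^\star|\big(\|P_b[\psi_0(t)z]\|+\ell\nu\big),$$
where $\hat\xi_l=(U_l\tilde u)^Th_l(\hat\eta)$ and $\tilde u=(u_\theta,u_\sigma,0)$.

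On $G$,
$$P_b(\hat\xi-\xi)^2\le C(\|u-u_0\|^2+\Xi),\qquad \|P_b[\psi_0(t)z]\|\le\|P_b[\psi_0(v)z]\|+C\|\hat\eta\|.$$
By symmetry, $\mathbb E\|P_b[\psi_0(v)z]\|^2\le Cq/b$. For scalars $g_l$ determined by the data, $n\mathbb E^\star(P_b[eg])^2\le P_bg^2$. Together with (16) and Lemma 5, these bounds give
$$\mathbb E\big[(Y^\star-\sqrt nP_b[e\xi])^2\mathbf 1_H\big]\le C\Big(\varepsilon_b+\frac{q\log^8b}n\Big)\to0.\tag{22}$$

The variable $\sqrt nP_b[e\xi]$ is a centered, normalized sum of $n$ draws from $\xi_1,\dots,\xi_b$. Their empirical variance tends to $V$ in probability, and their third absolute moment is $O_P(1)$. The Berry–Esseen theorem, (22) and Lemma 4 prove (a).

### 5) Part (c)

Fix $t\in(0,1)$, and let $Y_{(t)}$ be the conditional $t$-quantile of $Y^\star$. Call a node *typical* if $G$ holds and $\mathbb P^\star(H^c)\le1/b$. By Lemma 4 and Markov's inequality, a node is atypical with probability at most $Cb^{-2}$.

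At a typical node, for large $b$,
$$\tfrac12\min(t,1-t)\,Y_{(t)}^2\le\mathbb E^\star[(Y^\star)^2\mathbf 1_H].$$
By (22), $Y_{(t)}\mathbf 1_{\rm typical}$ is bounded in $L^2$. By (a), it converges in probability to $\sqrt V\Phi^{-1}(t)$. It therefore converges in $L^1$, and so does its average over any number of nodes.

If $s\le b$, all nodes are typical with probability tending to one. Suppose $s>b$, and recall that $G$ holds at all nodes with probability tending to one. With conditional probability $1-Cb^{-3}$, we have $\|e\|_\infty\le C\ell/\sqrt s=o(1)$. By (9), every average in (19) is then at most $C\|e\|_\infty$ on $G$. So (11) and (12) give $|Y_{(t)}|\le C\ell\sqrt b$ on $G$. The expected absolute contribution of such atypical nodes to the average is at most $C\ell b^{-3/2}$.

In both cases the average of $Y_{(t)}$ over all nodes tends to $\sqrt V\Phi^{-1}(t)$ in probability. With (b), this proves (c). ∎

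Part (c) also holds with $B$ Monte Carlo replicates per node if $B/\log(2s)\to\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical $t$-quantiles lie between the corresponding $Y_{(t-2\epsilon)}$ and $Y_{(t+2\epsilon)}$ with probability at least $1-2se^{-2B\epsilon^2}$, for each small $\epsilon>0$.

## Appendix E: Proof of Theorem 3

By Theorem 2, coverage tends to $1-\alpha$ uniformly over deterministic $T\supseteq S$ with $|T|\le Ck$ and over $j\in T$.

In case 1, Theorem 1(b) shows that the procedure coincides, with probability tending to one, with Stage II on $S$.

In case 2, Theorem 1(c) shows that it coincides with Stage II on $S_K$, outside probability $Ck/\sqrt s$. Condition on $K$ and use the uniformity.

In case 3, Theorem 1(a) for the voting nodes gives $S\subseteq\hat S$ and $|\hat S|\le Ck$, outside probability $e^{-c\sqrt s}$. Condition on their data. The remaining $n(1-o(1))$ observations are independent of $\hat S$, and the uniformity applies again. ∎

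## Appendix F: Proof of Theorem 4

(a) Let $a$ be the first coordinate vector. By equivariance, each local estimate and each local endpoint is the least-squares contrast plus a function of the design and the least-squares residuals. Given the design, the least-squares contrast is Gaussian and independent of those residuals. Its conditional variance is the reciprocal of a chi-squared variable with $b-q+1$ degrees of freedom.

Let $\mathcal T$ be $\sqrt b\,a^T(\hat\beta_b-\beta_0)$, or $\sqrt n\,a^T(\bar\beta-\beta_0)$, or $\sqrt n$ times the error of the midpoint of $\mathrm{CI}(a)$. Given all designs and residuals, $\mathcal T$ is normal, and its variance tends to $1/(1-\kappa)$ in probability. Hence
$$\limsup\mathbb P(|\mathcal T|\le1)\le2\Phi(\sqrt{1-\kappa})-1<2\Phi(V^{-1/2})-1.$$
None of the three statistics has limit $\mathcal N(0,V)$. The pooled estimator does, by Lemma 3, since $q/n\to0$.

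Now keep $\rho_0$ fixed and let $\rho_1$ be the bisquare with tuning constant $c_1\to\infty$. Since $0\le\chi_1(t)\le6(t/c_1)^4$, we have $c_1^2w_0\to0$. Thus $c_1^2\psi(t)\to6t$ and $c_1^2\psi'(t)\to6$. By dominated convergence, $V\to1$.

(b) Since $s_b^{-1/b}\to0$, we can choose a normal scale mixture with $\mathbb P(v>s_b)\ge s_b^{-1/b}$ for all large $b$. It satisfies (A2). Call a node *extreme* if all its errors exceed $s$ or all are below $-s$. Some node is extreme with probability at least $1-(1-2/s)^s\ge1-e^{-2}$.

The function $Q$ is nondecreasing in each absolute residual and homogeneous of degree two in the residuals. For large $b$ it is almost surely positive everywhere. Each local estimate therefore lies within the range of its data.

Changing all error signs at the first extreme node preserves the law of the data and moves $\bar\beta$ by more than 2. Hence $\mathbb P(|\bar\beta-\beta_0|>1)\ge(1-e^{-2})/2$ for all large $b$. ∎

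## References

[1] E. Mozafari-Majd and V. Koivunen, "Two-stage robust and sparse distributed statistical inference for large-scale data," arXiv:2208.08230, 2022.

[2] A. Kleiner, A. Talwalkar, P. Sarkar, and M. I. Jordan, "A scalable bootstrap for massive data," *J. R. Stat. Soc. B*, vol. 76, 2014.

[3] M. Salibián-Barrera and R. H. Zamar, "Bootstrapping robust estimates of regression," *Ann. Statist.*, vol. 30, 2002.

[4] S. Basiri, E. Ollila, and V. Koivunen, "Robust, scalable, and fast bootstrap method for analyzing large scale data," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[5] V. J. Yohai and R. H. Zamar, "High breakdown-point estimates of regression by means of the minimization of an efficient scale," *J. Amer. Statist. Assoc.*, vol. 83, 1988.

[6] M. Martinez-Camara et al., "The regularized tau estimator: A robust and efficient solution to ill-posed linear inverse problems," arXiv:1606.00812, 2016.

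[7] M. Salibián-Barrera, S. Van Aelst, and V. J. Yohai, "Robust tests for linear regression models based on τ-estimates," *Comput. Statist. Data Anal.*, vol. 93, 2016.

[8] E. Mozafari-Majd and V. Koivunen, "The adaptive τ-Lasso: Robustness and oracle properties," arXiv:2304.09310, 2023.

[9] E. Smucler, "Asymptotics for redescending M-estimators in linear models with increasing dimension," *Statist. Sinica*, vol. 29, 2019.

[10] S. Portnoy, "Asymptotic behavior of M estimators of p regression parameters when p²/n is large; II. Normal approximation," *Ann. Statist.*, vol. 13, 1985.

[11] E. Mammen, "Asymptotics with increasing dimension for robust regression with applications to the bootstrap," *Ann. Statist.*, vol. 17, 1989.

[12] L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright, "When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators," arXiv:2411.02909, 2024.

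[13] L. Lei, P. J. Bickel, and N. El Karoui, "Asymptotics for high dimensional regression M-estimates: Fixed design results," *Probab. Theory Related Fields*, vol. 172, 2018.

[14] N. El Karoui and E. Purdom, "Can we trust the bootstrap in high-dimension?" arXiv:1608.00696, 2016.

[15] P.-L. Loh, "Statistical consistency and asymptotic normality for high-dimensional robust M-estimators," *Ann. Statist.*, vol. 45, 2017.

[16] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[17] J. Rosenblatt and B. Nadler, "On the optimality of averaging in distributed statistical learning," *Inf. Inference*, vol. 5, 2016.

[18] Y. Yu, S.-K. Chao, and G. Cheng, "Simultaneous inference for massive data: Distributed bootstrap," arXiv:2002.08443, 2020.

[19] X. Chen and M. Xie, "A split-and-conquer approach for analysis of extraordinarily large data," *Statist. Sinica*, vol. 24, 2014.

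[20] W. Liu, J. Tu, X. Mao, and X. Chen, "Majority vote for distributed differentially private sign selection," arXiv:2209.04419, 2022.

[21] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[22] P. Zhao and B. Yu, "On model selection consistency of Lasso," *J. Mach. Learn. Res.*, vol. 7, 2006.

[23] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ₁-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[24] S. Zhao, D. Witten, and A. Shojaie, "In defense of the indefensible: A very naïve approach to high-dimensional inference," *Statist. Sci.*, vol. 36, 2021.

[25] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

[26] L. Wasserman and K. Roeder, "High-dimensional variable selection," *Ann. Statist.*, vol. 37, 2009.

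[27] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[28] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
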